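# Optimal Weighted Random Forests with Response-Dependent Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest (RF) can be made more accurate by giving its trees unequal weights. Chen, Yu and Zhang (2023) proved that two Mallows-type weighting rules are asymptotically optimal when the splits ignore the responses, and they asked whether this restriction can be lifted. This paper lifts it by estimating the Mallows penalty from a contrast between in-bag and out-of-bag observations. Consider $M_n$ trees with at most $\ell_n$ leaves in $p$ variables, grown by any splitting rule, including CART. Under a mild moment condition, the new weights are asymptotically optimal once the oracle loss is of larger order than $\ell_n\log(2p)+\sqrt{n\log M_n}$. For fixed $p$ and leaves of size at least $\sqrt n$, this replaces the earlier requirement $M_n^2+M_n\sqrt n$ by $\sqrt{n\log M_n}$. No weighting rule can improve on the term $\ell_n\log(2p)$. A change of criterion is also necessary: with CART trees, both earlier rules can have a diverging loss ratio while all their regularity conditions hold.

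## 1. Introduction

The random forest of Breiman (2001) is a standard tool for nonparametric regression. It grows many trees on bootstrap samples and averages them. The trees differ in quality, so a well-chosen weighted average can be more accurate than the plain one. The difficulty is that the weights must be learned from the same responses that shaped the trees.

Several weighting schemes have been studied. Li et al. (2010) and Winham et al. (2013) score each tree by its out-of-bag accuracy. Beck et al. (2023) obtain weights from an estimated covariance matrix of the residuals. Qiu et al. (2020) combine machine learning algorithms through Mallows-type criteria.

The closest work is Chen, Yu and Zhang (2023), abbreviated CYZ. They propose the estimators 1step-WRF$_{\rm opt}$ and 2steps-WRF$_{\rm opt}$ and show that their loss is asymptotically that of the best weighted forest. With $\xi_n$ denoting the smallest risk of a weighted forest, their conditions are:

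- (a) $M_n^2=o(\xi_n)$;
- (b) the errors have bounded fourth moments;
- (c) every leaf has size at least of order $\sqrt n$;
- (d) $M_n\sqrt n=o(\xi_n)$.

Their Theorem 1 uses (a)–(c), and their Theorem 2 uses (a)–(d). Both assume that the splits do not depend on the responses, which excludes CART. As I recall it, the journal version (Chen et al., 2024) also treats response-dependent trees, under high-level conditions that keep the hat matrices close to response-free limits. No assumption of that kind is made here, and CYZ always refers to the 2023 version.

The general theory has since advanced for linear smoothers. Following Bellec (2018) and Peng (2025), Peng (2026) shows that Mallows weights attain the minimax excess loss for fixed affine estimators under i.i.d. sub-Gaussian errors of known variance. This excess is of order $M_n$ for $M_n\le\sqrt n$, and of order $\sqrt{n\log(eM_n/\sqrt n)}$ otherwise. CART trees are not affine, and their degrees of freedom can far exceed their number of leaves (Ye, 1998). Classical aggregation (Tsybakov, 2003) accepts arbitrary learners, but it needs observations that none of them has used.

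This paper keeps the forest, the weight set and the loss of CYZ, and changes only the penalty. There are three contributions.

1. **Optimality for every splitting rule.** Theorem 1 is a finite-sample oracle inequality that needs only finite error variances. Theorem 2 deduces asymptotic optimality above the level $\ell_n\log(2p)+\sqrt{n\log M_n}$. Corollary 1 verifies all the conditions for Breiman's forest in a standard regression model.
2. **A matching lower bound.** No rule is asymptotically optimal at the level $\ell_n\log(2p)$ (Theorem 3). In particular, Theorem 1 of CYZ cannot be extended to CART by any method.
3. **Failure of the existing criteria.** Both CYZ estimators can fail for CART under (a)–(d), in an example where the new estimator succeeds (Theorem 4).

Section 2 sets up the model. Section 3 gives the criterion and its guarantees. Section 4 contains the two negative results, and Section 5 discusses what remains open. Conditions and proofs are in the appendices.

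## 2. Model and Problem Formulation

The data are $(y_i,\mathbf x_i)$, $i=1,\dots,n$, with $n\ge4$, $\mathbf x_i\in\mathbb R^p$ and
$$y_i=\mu_i+e_i .$$
Unless stated otherwise, all probabilities are conditional on $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)^\top$. The errors are independent, with mean zero and unknown finite variances $\sigma_i^2$.

The forest has $M=M_n\ge2$ trees. Let $h_{mi}$ be the number of times observation $i$ appears in the $m$th bootstrap sample of size $n$, and let $\Theta_m$ collect the remaining randomization of tree $m$. The vectors $\mathbf h_1,\dots,\mathbf h_M$, the family $(\Theta_m)$ and the data are mutually independent.

Only two properties of the fitted vector $\widehat{\mathbf y}^{(m)}\in\mathbb R^n$ of tree $m$ are used.

- It is a function of $\mathbf X$, $\Theta_m$, $\mathbf h_m$ and the in-bag responses $\{y_i:h_{mi}>0\}$.
- It is constant on the leaves of a binary tree with axis-parallel splits and at most $\ell=\ell_n$ leaves, where $\ell$ is known and nonrandom.

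Breiman's forest with minimum leaf size $n_{\min}$ has both properties, with $\ell=\lfloor n/n_{\min}\rfloor$. Leaf sizes are counted in bootstrap draws.

For $\mathbf w\in\mathbb R^M$ write $\widehat{\mathbf y}(\mathbf w)=\sum_m w_m\widehat{\mathbf y}^{(m)}$. On the simplex $\mathcal H=\{\mathbf w\in[0,1]^M:\sum_m w_m=1\}$ define
$$L_n(\mathbf w)=\|\widehat{\mathbf y}(\mathbf w)-\boldsymbol\mu\|^2,\qquad L_n^*=\min_{\mathbf w\in\mathcal H}L_n(\mathbf w),\qquad \xi_n=\inf_{\mathbf w\in\mathcal H}\mathbb E L_n(\mathbf w).$$
The aim is to find weights $\widehat{\mathbf w}$ with $L_n(\widehat{\mathbf w})/L_n^*\to1$ in probability.

Let $\mathbf g_m=\widehat{\mathbf y}^{(m)}-\boldsymbol\mu$ be the error of tree $m$. The bounds involve
$$D_n=\ell\log(2p)+\log M,\qquad b_n=\max_m\|\mathbf g_m\|_\infty,\qquad V_n=\max_m\sum_{i=1}^n(e_i^2+\sigma_i^2+b_n^2)\,g_{mi}^2 .$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

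## 3. Mallows-type Weighted RFs with an Out-of-Bag Penalty

### 3.1 Weight Choice Criterion

For every $\mathbf w\in\mathcal H$,
$$\|\mathbf y-\widehat{\mathbf y}(\mathbf w)\|^2=L_n(\mathbf w)+\|\mathbf e\|^2-2\sum_m w_m\,\mathbf e^\top\mathbf g_m. \tag{1}$$
The ideal penalty for tree $m$ is therefore $\mathbf e^\top\mathbf g_m$. Its mean is the covariance penalty of Efron (2004).

Both CYZ criteria have the form
$$\|\mathbf y-\widehat{\mathbf y}(\mathbf w)\|^2+2\sum_i\{y_i-\widehat y_i(\mathbf v)\}^2P_{ii}(\mathbf w),\qquad P_{ii}(\mathbf w)=\sum_m \frac{w_mh_{mi}}{n_{mi}}, \tag{2}$$
where $n_{mi}$ is the size of the leaf of tree $m$ that contains $\mathbf x_i$. The one-step rule takes $\mathbf v=\mathbf w$, and the two-step rule takes a preliminary $\mathbf v\in\mathcal H$. This penalty charges for estimating the leaf means but not for choosing the splits.

To account for both, set $\rho=(1-1/n)^n$ and
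$$a_{mi}=1-\rho^{-1}\mathbf 1\{h_{mi}=0\},\qquad \mathbf c_m=\widehat{\mathbf y}^{(m)}-\frac1{M-1}\sum_{s\ne m}\widehat{\mathbf y}^{(s)}.$$
Tree $m$ has not seen its out-of-bag errors, and $\mathbf a_m$ has mean zero given the data and the other trees. Hence $\sum_i a_{mi}c_{mi}e_i$ differs from the ideal penalty only by conditionally centered sums.

The errors will be replaced by the residuals of a pilot forest. The pilot must be accurate, but it must not contain tree $m$. Put
$$\delta=\max_{m,s}\|\widehat{\mathbf y}^{(m)}-\widehat{\mathbf y}^{(s)}\|,\qquad \epsilon=\sqrt{(\log M)/D_n}\le 1,\qquad \Phi(\boldsymbol\gamma)=\|\widehat{\mathbf y}(\boldsymbol\gamma)\|+\epsilon\delta\|\boldsymbol\gamma\|_1,$$
and let
$$\boldsymbol\gamma^{(m)}\in\arg\min\Big\{\Phi(\boldsymbol\gamma):\ \boldsymbol\gamma\in\mathbb R^M,\ \gamma_m=1,\ \sum_s\gamma_s=0\Big\}. \tag{3}$$
For $\mathbf v\in\mathcal H$, the vector $\mathbf v-v_m\boldsymbol\gamma^{(m)}$ sums to one and has $m$th entry zero. It hands the weight of tree $m$ to a combination of other trees that imitates it. The proposed criterion is
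$$C_n(\mathbf w;\mathbf v)=\|\mathbf y-\widehat{\mathbf y}(\mathbf w)\|^2+2\sum_m w_m\widehat\pi_m(\mathbf v),\qquad \widehat\pi_m(\mathbf v)=\sum_i a_{mi}c_{mi}\big\{y_i-\widehat y_i(\mathbf v-v_m\boldsymbol\gamma^{(m)})\big\}. \tag{4}$$

> **Algorithm 1: OOB-WRF$_{\rm opt}$**
>
> 1. Grow the forest and store $\mathbf h_m$ and $\widehat{\mathbf y}^{(m)}$ for each tree.
> 2. Compute $\mathbf a_m$, $\mathbf c_m$ and $\boldsymbol\gamma^{(m)}$ for each tree.
> 3. Start from equal weights $\mathbf w^0$. For $j=1,\dots,J=\lceil\log_2\log_2n\rceil$, let $\mathbf w^j$ minimize $C_n(\,\cdot\,;\mathbf w^{j-1})$ over $\mathcal H$.
> 4. Return $\widehat{\mathbf w}=\mathbf w^J$.

Step 2 solves $M$ convex programs. Step 3 solves $J$ convex quadratic programs, and $J\le5$ for $n\le2^{32}$. No data are withheld and no parameter is tuned.

Three earlier ideas enter this construction. Measuring optimism with points omitted from a bootstrap sample goes back to Efron (1983). Subtracting a pilot before inverse probability weighting is the difference estimator of survey sampling (Cassel et al., 1976). Problem (3) resembles the nodewise regression of Zhang and Zhang (2014).

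### 3.2 Asymptotic Optimality

**Theorem 1 (Oracle Inequality for OOB-WRF$_{\rm opt}$).** *There is an absolute constant $C$ such that, in the setting of Section 2 and for every $t\ge0$, with probability at least $1-e^{-t}$,*
$$L_n(\widehat{\mathbf w})\le L_n^*+C(1+t)\Big\{b_n\sqrt{D_nL_n^*}+b_n^2D_n+\sqrt{V_n\log M}\Big\}. \tag{5}$$

The weights range over combinations of $M$ adaptive trees, yet (5) pays for the complexity of a single tree. Define
$$\zeta_n=\ell_n\log(2p)+\sqrt{n\log M_n}.$$
The conditions for the next two results are listed in Appendix B.1. Condition 1 is a moment bound, and Condition 2 says that $L_n^*/\zeta_n\to\infty$ in probability.

**Theorem 2 (Asymptotic Optimality for OOB-WRF$_{\rm opt}$).** *Under Conditions 1 and 2,*
$$\frac{L_n(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal H}L_n(\mathbf w)}\xrightarrow{p}1\qquad\text{and}\qquad\frac{\mathbb EL_n(\widehat{\mathbf w})}{\mathbb E\inf_{\mathbf w\in\mathcal H}L_n(\mathbf w)}\to1. \tag{6}$$
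*Under Condition 1 and $\zeta_n=o(\xi_n)$,*
$$\mathbb EL_n(\widehat{\mathbf w})\le\{1+o(1)\}\,\xi_n. \tag{7}$$

Statement (7) is one-sided because data-driven weights can beat every fixed weight vector.

To compare with Theorem 2 of CYZ, suppose that $p$ is fixed and the $\mu_i$ are bounded. These are the only added assumptions. Conditions (b)–(d) then imply Condition 1 (see Appendix B.1), and (c) gives $\zeta_n=O(\sqrt{n\log M_n})$. For response-free splits, the CYZ argument gives $L_n^*/\xi_n\xrightarrow{p}1$, so (d) implies Condition 2. Thus:

- the splits may now depend on the responses in any way;
- condition (a) is dropped;
- the factor $M_n$ in (d) becomes $\sqrt{\log M_n}$;
- any moment of order $r>2$ replaces the fourth moment in (b);
- leaves of size $n^\nu$ with $\nu>1/r$ are allowed, with the corresponding $\ell_n$ in $\zeta_n$;
- the risk statement no longer assumes that $L_n(\widehat{\mathbf w})/\xi_n$ is almost surely bounded.

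Growth conditions on the oracle loss are usually left as assumptions. Here one can be verified.

**Corollary 1 (Breiman's Forest).** *Let the $\mathbf x_i$ be i.i.d. on $[0,1]^p$ with a density bounded away from zero. Let $\mu_i=f(\mathbf x_i)$, where $f$ is continuously differentiable on $[0,1]^p$ and $p_0\ge4$ of its partial derivatives are nonzero at some point. If Condition 3 holds with $\nu>4/(p_0+4)$, then (6) holds unconditionally, whatever the splitting rule.*

For example, take CART trees with minimum leaf size $\sqrt n$, at most polynomially many trees, and errors with a bounded moment of order $r>2$. The weights are then asymptotically optimal whenever $p_0\ge5$.

## 4. Worst-Case Analysis

The trees in this section are greedy CART trees grown on independent bootstrap samples. Each tree has a prescribed set of candidate variables, as described in Appendix A.

### 4.1 A Lower Bound for All Weighting Rules

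**Theorem 3 (Sharpness).** *Let $p\ge2$, $M_n\ge2$, $\log(pM_n)=O(\log n)$, $\ell_n\to\infty$ and $\ell_n=o(n/\log^2n)$. Put $F_n=\lfloor\ell_n/2\rfloor\lfloor\log_2p\rfloor\asymp\ell_n\log(2p)$.*

*There are designs and CART forests, with at most $\ell_n$ leaves per tree and leaf sizes at least $cn/\ell_n$, that have the following property. For every rule $\check{\mathbf w}\in\mathcal H$ computed from the data, the bootstrap samples and the trees, there are distributions of independent responses $y_i\in\{0,1\}$ under which*
$$\Pr\{F_n/6\le L_n^*\le F_n/5\}\to1\qquad\text{and}\qquad\liminf_{n\to\infty}\Pr\{L_n(\check{\mathbf w})\ge1.1\,L_n^*\}\ge\tfrac12 .$$

Condition 1 holds in these examples. In this range, the threshold $\zeta_n$ therefore has the best possible order whenever $\ell_n\log(2p)\ge c\sqrt{n\log M_n}$.

The choice $M_n=p=2$ and $\ell_n\asymp\sqrt n$ satisfies (a)–(c). Those three conditions alone cannot give loss optimality for CART, under any rule.

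### 4.2 Failure of the Existing Criteria

**Theorem 4 (Necessity of a New Penalty).** *There is a sequence of models with $\mu_i\in\{0,1\}$, $p=O(n^{1/6})$ and two CART trees in which (a)–(d) hold and the following is true. The loss ratios of 1step-WRF$_{\rm opt}$ and 2steps-WRF$_{\rm opt}$ to $L_n^*$ tend to infinity in probability, while that of OOB-WRF$_{\rm opt}$ tends to one.*

## 5. Conclusion

The trees of a random forest can be weighted asymptotically optimally even when their splits are chosen from the responses. The threshold for the oracle loss is $\ell_n\log(2p)+\sqrt{n\log M_n}$, and its first term is unavoidable.

Some questions remain. For shallow trees the second term dominates, and I do not claim that it is sharp there. For a few response-free trees with $\xi_n=O(\sqrt n)$, Theorem 1 of CYZ covers cases that Theorem 2 above does not. The negative results use prescribed candidate variables, so they say nothing about sampling the variables uniformly at each node. Finally, the results concern the in-sample loss, as in CYZ, and no numerical study is reported.

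## Appendix A. Tree-Building Algorithm for Section 4

Theorems 3 and 4 share one design. There are $N$ groups of observations. Group $j$ consists of:

- a block $B_j^0$, on which $y_i=\mu_i=0$;
- a block $B_j^1$, on which $y_i=\mu_i=1$;
- a set $I_j$ of $d$ *free* points, identified with $\{1,\dots,d\}$.

Every block has $k$ or $k+1$ points, where $k=\lfloor(n-Nd)/(2N)\rfloor$. For $S\subseteq\{1,\dots,d\}$, the variable $x_S$ equals $2j$ on $B_j^1\cup S$ and $2j-1$ on $B_j^0\cup(I_j\setminus S)$.

A tree is given a nonempty family $\mathcal S$ of such sets. A split is admissible if it uses some $x_S$ with $S\in\mathcal S$ and leaves at least $k/2$ draws on each side. At each node the tree takes an admissible split with the smallest bootstrap residual sum of squares, breaking ties in favor of small $|S|$. It stops when no admissible split remains or when it has $2N$ leaves. Each leaf predicts its bootstrap mean.

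Write $h(E)=\sum_{i\in E}h_i$ for the bootstrap counts of this tree.

**Lemma A.** *Let $\kappa<1/20$. Suppose that every block $B$ has $k/2\le h(B)\le2k$, and that $\sum_{i\in I_j}h_i(1+|y_i|)\le\kappa k$ for all $j$. Then the leaves are $B_j^0\cup(I_j\setminus S_j)$ and $B_j^1\cup S_j$ for $j\le N$, with values within $2\kappa$ of $0$ and $1$ respectively. Moreover, for some $\theta_j\in(0,1)$, the set $S_j$ maximizes $\sum_{i\in S}h_i(y_i-\theta_j)$ over $S\in\mathcal S$, the sum being taken in group $j$.*

*Proof.* By induction, each node consists of consecutive blocks together with free points from their groups. It contains all of $I_j$ if it contains both blocks of group $j$. A split with a block on each side is admissible. A side without a block contains only free points of one group, so it has fewer than $k/2$ draws. The leaves therefore have the stated form.

Adding free points to a run of consecutive blocks changes its bootstrap mean by at most $2\kappa$. This gives the leaf values. In such a run, the type of either end block accounts for at least half of the blocks, and hence for at least $1/5$ of the draws in blocks. Splitting off the first block of a node with several blocks thus gives means that differ by at least $1/5-4\kappa>0$. So every chosen split strictly reduces the sum of squares and has unequal daughter means.

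Consider the split $(E_0,E_1)$ that separates $B_j^0\subseteq E_0$ from $B_j^1\subseteq E_1$. Let its means be $\bar y_0\neq\bar y_1$, and put $\theta_j=(\bar y_0+\bar y_1)/2$. The preceding bounds give $1/10-2\kappa\le\theta_j\le9/10+2\kappa$, so $\theta_j\in(0,1)$.

Predicting $\bar y_0$ and $\bar y_1$ on the sides of any other admissible or trivial split $(E_0',E_1')$ cannot give a smaller sum of squares. Equivalently,
$$(\bar y_1-\bar y_0)\sum_{i\in E_1'}h_i(y_i-\theta_j)\le(\bar y_1-\bar y_0)\sum_{i\in E_1}h_i(y_i-\theta_j). \tag{8}$$
Let $u_0<u_1$ be the values of the two leaves of group $j$. Apply (8) to the cuts just after and just before group $j$. This gives
$$(\bar y_1-\bar y_0)(u_1-\theta_j)\ge0\ge(\bar y_1-\bar y_0)(u_0-\theta_j),$$
so $\bar y_1>\bar y_0$. Now apply (8) to the cuts inside group $j$ on the other variables. This proves the last claim. ∎

## Appendix B. Proofs

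### B.1 Regularity Conditions

**Condition 1.** $\sum_i\sigma_i^2=O(n)$, and $\mathbb Eb_n^r=O(1)$ for some $r>2$.

**Condition 2.** $L_n^*/\zeta_n\to\infty$ in probability.

**Condition 3.** The dimension $p$ is fixed and $\log M_n=O(\log n)$. There are constants $r>2$, $\nu\in(1/r,1)$, $c$ and $C$ such that $|\mu_i|\le C$ and $\mathbb E(|e_i|^r\mid\mathbf X)\le C$ for all $i$, and every leaf contains at least $cn^\nu$ draws and predicts their mean.

Condition 1 holds for any $p$ and any leaf size if the responses are bounded and the leaves predict means. By Lemma 4 below, it also follows from Condition 3.

Suppose that $p$ is fixed, the $\mu_i$ are bounded and (b)–(d) hold. Lemma 4, applied to the first two trees, gives $\xi_n=O(n)$. Then (d) forces $M_n=o(\sqrt n)$, so Condition 3 holds with $r=4$ and $\nu=1/2$.

### B.2 Preliminary Results

**Lemma 1.** *For every fixed $\mathbf u\in\mathbb R^n$, $\mathbb E\exp(\mathbf u^\top\mathbf a_m)\le\exp(4\|\mathbf u\|^2)$. Hence $\Pr(|\mathbf u^\top\mathbf a_m|>4\|\mathbf u\|\sqrt z)\le2e^{-z}$ for $z\ge0$.*

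*Proof.* Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus $\mathbb E\prod_i\phi_i(h_{mi})\le\prod_i\mathbb E\phi_i(h_{mi})$ whenever the $\phi_i$ are nonnegative and all monotone in the same direction.

Each $a_{mi}$ is centered, is monotone in $h_{mi}$, and has range $1/\rho\le4$. If all entries of $\mathbf u$ have the same sign, Hoeffding's lemma gives the bound $\exp(2\|\mathbf u\|^2)$. In general, split $\mathbf u$ into its positive and negative parts and use the Cauchy–Schwarz inequality. The tail bound follows by Chernoff's method. ∎

The next lemma is a standard self-normalized bound (de la Peña et al., 2004; Bercu and Touati, 2008). Its short proof is included.

**Lemma 2.** *Let $U_i$ be finitely many independent centered variables with finite variances. Put $S=\sum_iU_i$, $Q=\sum_iU_i^2$ and $q=\mathbb EQ$. Then $\Pr\{|S|>2\sqrt{z(Q+2q)}\}\le2e^{-z}$ for $z\geq0$.*

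*Proof.* Assume $q>0$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives $\mathbb E\exp\{\lambda S-\lambda^2(Q+q)/2\}\le1$ for all real $\lambda$. Averaging over $\lambda\sim N(0,1/q)$ yields
$$\mathbb E\Big[\sqrt{\tfrac{q}{Q+2q}}\exp\Big\{\tfrac{S^2}{2(Q+2q)}\Big\}\Big]\le1 .$$
By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E\exp[S^2/\{4(Q+2q)\}]\le3^{1/4}$. Markov's inequality completes the proof. ∎

Let $\mathcal T\subseteq\mathbb R^n$ be the set of vectors that are constant on the leaves of some axis-parallel tree with at most $\ell$ leaves. Leboeuf et al. (2020) bound the VC dimension of such trees by $O\{\ell\log(\ell p)\}$. Counting trees by their leaf sizes removes the factor $\log\ell$.

**Lemma 3.** *Fix $\boldsymbol\psi,\mathbf u\in\mathbb R^n$ and $z\ge0$. With probability at least $1-2e^{-z}$, every $\mathbf c=\mathbf T-\lambda\boldsymbol\psi$ with $\mathbf T\in\mathcal T$ and $\lambda\in\mathbb R$ satisfies*
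$$\Big|\sum_ia_{mi}c_iu_i\Big|\le C\|\mathbf c\|_\infty\|\mathbf u\|\sqrt{\ell\log(2p)+z}.$$

*Proof.* By homogeneity it suffices to treat the class $\mathcal F$ of such vectors with $\|\mathbf c\|_\infty\le1$, viewed as functions on $\{1,\dots,n\}$.

Take $q\ge\ell+1$ of the points. After deleting splits that separate none of them, a tree partition of these points has $j\le\ell$ nonempty leaves. It is determined by the shape of the tree, the splitting variables and the number of points in each leaf. Indeed, the leaf counts fix how many points go left at each node, and these must be the smallest in the splitting variable. The number of partitions is therefore at most
$$\sum_{j\le\ell}(4p)^{j-1}\binom{q-1}{j-1}\le(4p)^\ell(eq/\ell)^\ell. \tag{9}$$

For a fixed partition, the restrictions of $\mathbf c$ lie in a linear space of dimension at most $\ell+1$. By Sauer's lemma, they produce at most $\{eq/(\ell+1)\}^{\ell+1}$ patterns of exceeding given thresholds. If the $q$ points are pseudo-shattered, then $2^q\le(4p)^\ell(eq/\ell)^{3\ell}$. So $\mathcal F$ has pseudo-dimension at most $q_0=C\ell\log(2p)$.

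By Haussler (1995), a $[-1,1]$-valued class of pseudo-dimension at most $q_0$ has covering numbers satisfying $\log\mathcal N(s,L^2(Q))\le Cq_0\log(2/s)$, for $0<s\le1$ and every probability measure $Q$. Assume $\mathbf u\ne\mathbf 0$ and take $Q(\{i\})=u_i^2/\|\mathbf u\|^2$.

By Lemma 1, the process $\mathbf c\mapsto\sum_ia_{mi}c_iu_i/\|\mathbf u\|$ has sub-Gaussian increments in $L^2(Q)$. The class $\mathcal F$ contains $\mathbf 0$ and has diameter at most $2$. Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6) bounds the supremum of the absolute value of the process by
$$C\Big\{\int_0^1\sqrt{\log\mathcal N(s,L^2(Q))}\,ds+\sqrt z\Big\}\le C(\sqrt{q_0}+\sqrt z)$$
with probability at least $1-2e^{-z}$. ∎

The last lemma uses a union bound over boxes, in the spirit of Wager and Walther (2015).

**Lemma 4.** *Condition 3 implies Condition 1, with constants that do not depend on $\mathbf X$.*

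*Proof.* The variance bound is immediate. Put $\tau=n^{1/r}$, $H=\max_{m,i}h_{mi}$ and $Y=\sum_i(|e_i|-\tau)_+$. Since $\Pr(H\ge j)\le nM/j!$, it follows that $\mathbb EH^r=O(\log^rn)$.

For independent $U_i\ge0$, Rosenthal's (1970) inequality states that $\mathbb E(\sum U_i)^r\le C_r\{\sum\mathbb EU_i^r+(\sum\mathbb EU_i)^r\}$. Since $\mathbb E(|e_i|-\tau)_+\le C\tau^{1-r}$, it gives $\mathbb EY^r=O(n)$.

Now condition on all bootstrap counts. For each $m$, the variables $U_{mi}=h_{mi}\min(|e_i|,\tau)/(H\tau)$ are independent and lie in $[0,1]$, so $\mathbb Ee^{U_{mi}}\le\exp(2\mathbb EU_{mi})$. Boxes cut out at most $n^{2p}$ nonempty subsets $E$ of the sample. Hence
$$Z=\max_{m,E}\Big\{\sum_{i\in E}(U_{mi}-2\mathbb EU_{mi})\Big\}_+$$
exceeds $z$ with conditional probability at most $Mn^{2p}e^{-z}$. Its conditional $r$th moment is $O(\log^rn)$.

In any leaf, the bootstrap mean of the $|e_i|$ is at most $2\max_i\mathbb E|e_i|+H(\tau Z+Y)/(cn^\nu)$. As the $\mu_i$ are bounded,
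$$(\mathbb Eb_n^r)^{1/r}\le C+Cn^{1/r-\nu}\log^2n=O(1).\qquad∎$$

### B.3 Proof of Theorem 1

If $\delta=0$, all weights have the same loss, so assume $\delta>0$. Write
$$G=\max_m\|\mathbf g_m\|,\qquad \mathbf g(\boldsymbol\beta)=\sum_s\beta_s\mathbf g_s,\qquad \bar{\mathbf g}_m=\frac1{M-1}\sum_{s\ne m}\mathbf g_s.$$
For $\mathbf v\in\mathcal H$ and $\boldsymbol\beta=\mathbf v-v_m\boldsymbol\gamma^{(m)}$, we have $\mathbf y-\widehat{\mathbf y}(\boldsymbol\beta)=\mathbf e-\mathbf g(\boldsymbol\beta)$ and $\mathbf c_m=\mathbf g_m-\bar{\mathbf g}_m$. Therefore
$$\mathbf e^\top\mathbf g_m-\widehat\pi_m(\mathbf v)=\frac1\rho\sum_{i:h_{mi}=0}e_ig_{mi}+\sum_ia_{mi}e_i\bar g_{mi}+\sum_ia_{mi}c_{mi}g_i(\boldsymbol\beta). \tag{10}$$

*Step 1: the first two terms.* Given $\Theta_m$, $\mathbf h_m$ and the in-bag responses, the vector $\mathbf g_m$ is fixed, and the out-of-bag errors are independent and centered. Lemma 2 applies to the first sum, with $Q+2q\le2V_n$.

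Given everything except $\mathbf h_m$, the vector $(e_i\bar g_{mi})_i$ is fixed. Its squared norm is at most $V_n$ by convexity. Lemma 1 applies to the second sum.

Take $z=t+\log(6M)$ and a union bound over $m$. With probability at least $1-\frac23e^{-t}$, the absolute values of the first two terms add up to at most $C\sqrt{(1+t)V_n\log M}$ for every $m$.

*Step 2: the third term.* Let $K=\lceil\epsilon^{-2}\rceil$, so that $K\log(2M)\le4D_n$. Fix $m$ and again condition on everything except $\mathbf h_m$. Apply Lemma 3 with $\boldsymbol\psi=\boldsymbol\mu+\bar{\mathbf g}_m$ and $z=t+\log(6M)+K\log(2M)$ to each of the at most $(2M)^K$ vectors $\pm\mathbf g_{s_1}\pm\dots\pm\mathbf g_{s_K}$ with all $s_j\ne m$.

Since $\|\mathbf c_m\|_\infty\le2b_n$, the following holds with probability at least $1-\frac13e^{-t}$, for all $m$ and all scalar multiples $\mathbf u$ of these vectors:
$$\Big|\sum_ia_{mi}c_{mi}u_i\Big|\le\alpha\|\mathbf u\|,\qquad\alpha=Cb_n\sqrt{(1+t)D_n}. \tag{11}$$
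We may take $C\geq1$, so that $\alpha\ge b_n$.

Maurey's sampling argument (Pisier, 1981) extends (11) to any nonzero $\boldsymbol\beta$ with $\beta_m=0$. Bellec (2018) and Peng (2026) also use this device for aggregation. Draw $s_1,\dots,s_K$ independently with probabilities $|\beta_s|/\|\boldsymbol\beta\|_1$, and set
$$\mathbf u=\frac{\|\boldsymbol\beta\|_1}{K}\sum_{j\le K}\operatorname{sgn}(\beta_{s_j})\,\mathbf g_{s_j}.$$
Under this auxiliary sampling, $\mathbf u$ has mean $\mathbf g(\boldsymbol\beta)$ and mean squared norm at most $\|\mathbf g(\boldsymbol\beta)\|^2+G^2\|\boldsymbol\beta\|_1^2/K$. Averaging (11) gives
$$\Big|\sum_ia_{mi}c_{mi}g_i(\boldsymbol\beta)\Big|\le\alpha\big\{\|\mathbf g(\boldsymbol\beta)\|+\epsilon G\|\boldsymbol\beta\|_1\big\}.$$
This holds for all such $\boldsymbol\beta$ at once, including data-dependent ones.

Put $\eta=\alpha\epsilon G+C\sqrt{(1+t)V_n\log M}$. Since $b_n^2G^2\le V_n$, we have $\eta\le C\sqrt{(1+t)V_n\log M}$. Also $\mathbf g(\boldsymbol\gamma^{(m)})=\widehat{\mathbf y}(\boldsymbol\gamma^{(m)})$, because $\boldsymbol\gamma^{(m)}$ sums to zero. Thus, with probability at least $1-e^{-t}$, for all $m$ and all $\mathbf v\in\mathcal H$,
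$$|\widehat\pi_m(\mathbf v)-\mathbf e^\top\mathbf g_m|\le\alpha\sqrt{L_n(\mathbf v)}+\eta+\alpha v_m\Lambda_m,\qquad\Lambda_m=\|\widehat{\mathbf y}(\boldsymbol\gamma^{(m)})\|+\epsilon G\|\boldsymbol\gamma^{(m)}\|_1. \tag{12}$$
The rest of the proof is deterministic on this event.

*Step 3: one iteration.* Let $\mathbf w^*$ minimize $L_n$. Put $\mathcal E_j=L_n(\mathbf w^j)-L_n^*$ and $\boldsymbol\Delta=\mathbf w^j-\mathbf w^*$. The point $\widehat{\mathbf y}(\mathbf w^*)$ is the projection of $\boldsymbol\mu$ on a convex set of diameter $\delta$. Hence
$$\|\widehat{\mathbf y}(\boldsymbol\Delta)\|\le\min(\sqrt{\mathcal E_j},\delta),\qquad G\le\delta+\sqrt{L_n^*},\qquad\delta\le2G,\qquad\|\boldsymbol\Delta\|_1\le2.$$

If $\Delta_m\ne0$, then $\boldsymbol\Delta/\Delta_m$ is feasible in (3). So $|\Delta_m|\Phi(\boldsymbol\gamma^{(m)})\le\Phi(\boldsymbol\Delta)$ for every $m$. In words, the weight of a tree that is hard to imitate cannot move far without moving the fit. Since $\Lambda_m\le(1+\sqrt{L_n^*}/\delta)\Phi(\boldsymbol\gamma^{(m)})$,
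$$|\Delta_m|\Lambda_m\le\Big(1+\frac{\sqrt{L_n^*}}\delta\Big)\big(\|\widehat{\mathbf y}(\boldsymbol\Delta)\|+2\epsilon\delta\big)\le\sqrt{\mathcal E_j}+4\epsilon G+3\sqrt{L_n^*}. \tag{13}$$

By (1), (4) and the definition of $\mathbf w^j$,
$$\mathcal E_j\le2\sum_m|\Delta_m|\,\big|\widehat\pi_m(\mathbf w^{j-1})-\mathbf e^\top\mathbf g_m\big|.$$
Insert (12) and (13), and use $\sum_mw^{j-1}_m=1$ and $\alpha\epsilon G\le\eta$. This gives
$$\mathcal E_j\le4\alpha\sqrt{\mathcal E_{j-1}}+2\alpha\sqrt{\mathcal E_j}+10\alpha\sqrt{L_n^*}+12\eta .$$
As $2\alpha\sqrt{\mathcal E_j}\le\mathcal E_j/2+2\alpha^2$, we obtain
$$\mathcal E_j\le\sqrt{\Gamma\mathcal E_{j-1}}+\Gamma,\qquad\Gamma=20\alpha\sqrt{L_n^*}+64\alpha^2+24\eta. \tag{14}$$

*Step 4: convergence.* Let $z_j=\max\{1,\mathcal E_j/(4\Gamma)\}$. By (14), $z_j\le\sqrt{z_{j-1}}$. Since $\mathcal E_0\le nb_n^2\le n\Gamma$, we have $z_0\le n$, and so $z_J\le n^{2^{-J}}\le2$. Thus $\mathcal E_J\le8\Gamma$, which implies (5). ∎

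### B.4 Proof of Theorem 2

Every weight vector has loss at most $nb_n^2$. Either growth assumption therefore forces $\log M=o(n)$, and so $D_n\le\zeta_n$ for large $n$. Also $V_n\le b_n^2W$, where $W=\|\mathbf e\|^2+\sum_i\sigma_i^2+nb_n^2$ has mean $O(n)$.

By Theorem 1,
$$L_n(\widehat{\mathbf w})-L_n^*\le Z\Big\{b_n\sqrt{\zeta_nL_n^*}+b_n^2\zeta_n+b_n\sqrt{W\log M}\Big\}$$
for a random variable $Z\geq0$ with $\Pr\{Z>C(1+t)\}\le e^{-t}$. The right side is $O_p(1)(\sqrt{\zeta_nL_n^*}+\zeta_n)$. Condition 2 now gives the first part of (6).

All moments of $Z$ are bounded and $r>2$. Hölder's inequality thus gives $\mathbb E\{(Z+Z^2)b_n^2\}=O(1)$. By the Cauchy–Schwarz inequality,
$$0\le\mathbb EL_n(\widehat{\mathbf w})-\mathbb EL_n^*\le C\big(\sqrt{\zeta_n\mathbb EL_n^*}+\zeta_n\big).$$
Condition 2 implies $\mathbb EL_n^*/\zeta_n\to\infty$, which gives the second part of (6). Since $\mathbb EL_n^*\le\xi_n$, statement (7) follows as well. ∎

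### B.5 Proof of Corollary 1

Take $\ell=\lfloor n^{1-\nu}/c\rfloor$. The constants in Theorem 1 and Lemma 4 do not depend on $\mathbf X$, so the proof of Theorem 2 also applies unconditionally. It suffices to show that, with probability tending to one,
$$L_n^*\ge c\,n\ell^{-4/p_0}. \tag{15}$$
Indeed, the exponent of $n$ in (15) exceeds $p_0/(p_0+4)$, which is at least $1/2$ and larger than $1-\nu$.

*Approximation by one tree.* On some cube, $p_0$ partial derivatives of $f$ have constant signs and are bounded away from zero. Fix the other coordinates. A tree cuts the resulting $p_0$-dimensional section into at most $\ell$ boxes.

The longest side of a box $E$ has length at least $|E|^{1/p_0}$. Integrating along that side gives $\int_E(f-u)^2\ge c|E|^{1+2/p_0}$ for every constant $u$. Sum over the boxes using Jensen's inequality, and then integrate over the other coordinates. Every fixed tree function $T$ with at most $\ell$ leaves satisfies
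$$\mathbb E\{T(\mathbf x_1)-f(\mathbf x_1)\}^2\ge c\,\ell^{-2/p_0}. \tag{16}$$

*Uniform deviations.* By Lemma 4, all leaf values lie in $[-B,B]$ with probability arbitrarily close to one, for a large constant $B$. Put $\omega_n=\sqrt{n\ell}\,\log^2n$ and $T_i=T(\mathbf x_i)$. The three sums
$$\sum_i\big[(T_i-\mu_i)^2-\mathbb E(T_i-\mu_i)^2\big],\qquad\sum_i(1-h_{mi})(T_i-\mu_i)T_i,\qquad\sum_ih_{mi}e_iT_i \tag{17}$$
are $o_p(\omega_n)$, uniformly over $m$ and over tree functions with at most $\ell$ leaves and values in $[-B,B]$.

To see this, round the leaf values to multiples of $1/n$. Each sum changes by $O_p(\log n)$. Given $\mathbf X$, inequality (9) leaves $\exp\{O(\ell\log n)\}$ pairs consisting of an index $m$ and a vector $(T_i)$. Take a union bound over these pairs, using:

- symmetrization and Hoeffding's inequality for the first sum;
- Hoeffding's inequality for the $n$ bootstrap draws for the second;
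- Lemma 2 given the counts for the third, together with $\max h_{mi}=O_p(\log n)$ and $\|\mathbf e\|^2=O_p(n)$.

Each resulting bound is $O_p(\sqrt{n\ell}\log^{3/2}n)$.

*From trees to forests.* Leaf means satisfy $\sum_ih_{mi}(\widehat y^{(m)}_i-y_i)\widehat y^{(m)}_i=0$. So $\mathbf g_m^\top\widehat{\mathbf y}^{(m)}$ is the total of the last two sums in (17), evaluated at tree $m$. By (16) and (17), uniformly in $m$,
$$-\boldsymbol\mu^\top\mathbf g_m=\|\mathbf g_m\|^2-\mathbf g_m^\top\widehat{\mathbf y}^{(m)}\ge cn\ell^{-2/p_0}-o_p(\omega_n).$$
The assumption on $\nu$ gives $\omega_n=o(n\ell^{-2/p_0})$. The left side is linear in $\mathbf g_m$, so the same bound holds for $-\boldsymbol\mu^\top\mathbf g(\mathbf w)$ at every $\mathbf w\in\mathcal H$. The Cauchy–Schwarz inequality and $\|\boldsymbol\mu\|^2\le Cn$ now give (15). ∎

### B.6 Proof of Theorem 3

Use the design of Appendix A with $N=\lfloor\ell/2\rfloor$ and $d=\lfloor\log_2p\rfloor$. There are $F=F_n=Nd$ free points, $k\sim n/\ell$, and $k/\log^2n\to\infty$. Include all $2^d$ variables $x_S$, and let any remaining variables be constant. Tree 1 may use every $x_S$. The other trees may use only $x_\varnothing$.

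By Chernoff's bound, with probability tending to one, Lemma A applies to all trees and all binary responses with $\kappa=O(\log n/k)$. For tree 1, the maximizing property and the tie rule give $S_j=\{i\in I_j:y_i=1,\ h_{1i}>0\}$.

Round all leaf values to $0$ or $1$. This changes each weighted fit by a vector of squared norm at most $4n\kappa^2=o(F)$. After rounding, $\widehat{\mathbf y}(\mathbf w)$ equals $\boldsymbol\mu$ on the blocks, $w_1$ on $\bigcup_jS_j$, and zero on the other free points.

Consider two kinds of distribution for the free responses.

- Under $P_\circ$, they are independent Bernoulli$(1/2)$ variables, so $\mu_i=1/2$.
- Under $P_{\mathbf z}$, for $\mathbf z\in\{0,1\}^F$, they are deterministic, with $y_i=\mu_i=z_i$.

Call $\mathbf z$ balanced if its fraction of ones is within $F^{-1/3}$ of $1/2$. A fraction $1-o(1)$ of all $\mathbf z$ is balanced.

Put $\vartheta=(1-e^{-1})/2$. By Lemma 1, $\sum_j|S_j|=\{\vartheta+o_p(1)\}F$ under $P_\circ$, and also under $P_{\mathbf z}$ uniformly over balanced $\mathbf z$. Hence, uniformly in $\mathbf w$,
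$$\frac{L_n(\mathbf w)}F=o_p(1)+\begin{cases}\vartheta(w_1-\frac12)^2+(1-\vartheta)/4&\text{under }P_\circ,\\[2pt] \vartheta(1-w_1)^2+\frac12-\vartheta&\text{under }P_{\mathbf z}.\end{cases}$$
The two minima are $0.170\ldots$ and $0.183\ldots$, and both lie in $(1/6,1/5)$.

The uniform mixture of the $P_{\mathbf z}$ gives the data, the bootstrap samples and the trees the same joint law as $P_\circ$. So for each $n$, either $P_\circ(\check w_1\ge3/4)\ge1/2$, or some balanced $\mathbf z$ has $P_{\mathbf z}(\check w_1<3/4)\ge1/2-o(1)$. Choose the corresponding distribution. On the indicated event, the excess loss is at least $\{\vartheta/16-o_p(1)\}F$. Since $\vartheta/16>0.0197$, this exceeds $0.1L_n^*$ outside an event of vanishing probability. ∎

### B.7 Proof of Theorem 4

Use the design of Appendix A with $N=\lfloor\sqrt n\rfloor$, and put $A=\lfloor n^{1/60}\rfloor^2$. Divide the free points of each group into sets $E$, $U$ and $W$ of sizes $A^5$, $A$ and $\sqrt A$. Then $k\asymp\sqrt n$.

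- On $U\cup W$, let $y_i=\mu_i=1$.
- On $E$, let $\mu_i=0$. Let $e_i=\pm A$ with probability $A^{-4}/2$ each, and $e_i=0$ otherwise.

Tree 1 may use the variables $x_{\{i\}}$ with $i\in E$. Tree 2 may use only $x_U$. Thus $p=A^5+1=O(n^{1/6})$. Conditions (b) and (c) hold by construction.

By Chernoff's bound, the following holds with probability tending to one. Lemma A applies to both trees with $\kappa=O(A^6/\sqrt n)=O(n^{-3/10})$, all counts are at most $\log n$, and each copy of $E$ receives at least $A^5/2$ draws in the first bootstrap sample.

Given such counts, a group contains no in-bag response equal to $A$ for tree 1 with probability at most $\exp\{-A/(4\log n)\}$. So with probability tending to one, every group contains such a response. Work on the intersection of these events. By Lemma A, tree 1 attaches one point with $e_i=A$ to each block $B_j^1$.

Round the leaf values to $0$ or $1$. This changes each weighted fit by a vector of squared norm $O(n\kappa^2)=o(N)$. The inner product of that vector with $\mathbf e$ is $O(NA^6\kappa)=o(N)$.

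Let $w$ be the weight of tree 1. In each group, the error of the rounded fit is $-1$ on $W$, $-w$ on $U$, $w$ at the attached point, and zero elsewhere. Uniformly in $w$, therefore,
$$L_n(\mathbf w)=\{1+o(1)\}N(\sqrt A+Aw^2),\qquad\mathbf e^\top\{\widehat{\mathbf y}(\mathbf w)-\boldsymbol\mu\}=NAw+o(N). \tag{18}$$
Thus $L_n^*\sim N\sqrt A$ on this event, and $\xi_n\ge\mathbb EL_n^*\ge\{1-o(1)\}N\sqrt A$. This verifies (a) and (d).

For every $\mathbf v\in\mathcal H$ we have $\|\mathbf y-\widehat{\mathbf y}(\mathbf v)\|^2=O(NA^7)$. Moreover $P_{ii}(\mathbf w)\le2(\log n)/k$, so the penalty in (2) is $o(N)$ uniformly. By (1) and (18), both CYZ criteria equal
$$\|\mathbf e\|^2+NA\{w^2-2w+o(1)\}$$
uniformly in $w$. Their minimizers tend to $w=1$. By (18), their loss ratios are $\{1+o(1)\}\sqrt A\to\infty$.

On the same event $b_n\le2$ and $V_n=O(n)$, while $D_n=O(\sqrt n\log n)=o(L_n^*)$. Theorem 1 shows that the loss ratio of OOB-WRF$_{\rm opt}$ tends to one in probability. ∎
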